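# Sharp uniform convergence of penalized likelihood density estimators for space–time point patterns

Claude

*Autonomous unpublished manuscript*

**Keywords:** Space–time density estimation; Supremum norm; Differential regularization; Finite element method; Anisotropic minimax rates

## Abstract

We study the penalized likelihood estimator of a space–time density introduced by Begu et al. (2024), for log-densities that are continuous on a compact domain. We cover the variational estimator on two-dimensional Lipschitz domains and surfaces. We also cover its finite element and B-spline version on polygons and polyhedra, with quasi-uniform meshes and exact integration. In two spatial dimensions, as smoothing parameters and mesh sizes vanish, the estimator is uniformly consistent if and only if the expected number of events in a smoothing window grows faster than the logarithm of the sample size. In that case we give matching upper and lower bounds for the supremum-norm error. We also find the exact order of the symmetrized Kullback–Leibler error, which corrects the published rate. In three spatial dimensions, these bounds hold under a condition that is stronger by logarithmic factors. On suitably fine meshes, the estimator attains the minimax uniform rate over anisotropic Hölder classes of order at most two, with Neumann conditions above order one. This remains true when both smoothing parameters are chosen by a data-driven rule.

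## 1. Introduction

Maps estimated from events recorded in space and time are usually read locally. An epidemiologist looks for a short outbreak along a shoreline, and a seismologist for a change of activity near one fault. An integrated error bound offers little protection in these uses, since it allows a spurious peak or trough on a small region. What is needed is control of the relative error at all locations and times, including the boundary.

Penalized likelihood estimation of a log-density goes back to Silverman (1982), and its asymptotic theory was developed by Cox and O'Sullivan (1990) and Gu and Qiu (1993). Ferraccioli et al. (2021) and Arnone et al. (2022) adapted the method to irregular planar regions and surfaces. Begu et al. (2024) added the time dimension, obtaining the estimator known as STDE-PDE. Their Theorem 2 states the rate $n^{-1}\lambda^{-1/2}+\lambda$ in symmetrized Kullback–Leibler distance. It concerns the estimator before discretization, with spatial and temporal smoothing parameters of the same order. It also relies on a condition on the estimator itself, their Assumption 2, which holds when the estimator and its linearization are bounded.

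Huang and Su (2021) avoid such a condition for penalized splines and prove $L^2$ rates together with uniform consistency. In one dimension, their side condition requires $nv^2\to\infty$, where $v$ is the size of the smoothing window. Optimal uniform rates are known for univariate log-splines (Stone, 1990) and for spline regression (Eggermont and LaRiccia, 2006); see also Shang and Cheng (2013). For estimators that are linear in the empirical measure, Lepski (2013) treats anisotropic supremum-norm adaptation, Bae and Polonik (2026) treat manifolds, and Bertin and Klutchnikoff (2026) give a pointwise minimax theory on singular domains. We are not aware of a sharp uniform result for STDE-PDE.

In this work, we determine its uniform error for continuous log-densities. We allow unrelated smoothing parameters $\lambda_D,\lambda_T$ and non-convex domains, and we include the discretized estimator on quasi-uniform meshes. For the variational estimator, the smoothing window has volume $v=\lambda_D^{1/2}\lambda_T^{1/4}$. As the parameters vanish, uniform consistency holds exactly when $nv/\log n\to\infty$, and then the uniform error has the order

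$$\sqrt{\frac{\log(1/v)}{nv}}+\text{bias}.$$

No assumption on the estimator is needed. We also show that the published rate fails even for the uniform density: the exponent $1/2$ must be replaced by $3/4$. The discretized results extend, under a logarithmically stronger condition, to three-dimensional spatial domains, where the variational estimator does not exist.

The proofs combine the linearization idea of Cox and O'Sullivan (1990) with the equivalent-kernel viewpoint of Silverman (1984). The kernel bounds use the exponential weights of Combes and Thomas (1973) and Davies (1995), the superapproximation argument of Nitsche and Schatz (1974), and the difference quotients of Savaré (1998). Related maximum-norm estimates for the finite element heat equation on non-convex polyhedra are due to Li (2019).

Section 2 defines the estimator, and Section 3 states its properties. Section 4 deals with the choice of the smoothing parameters, and Section 5 discusses limitations. All proofs are in the appendices.

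## 2. Space–time density estimation

Let $\mathcal D$ be a compact connected spatial domain of dimension $d$, and let $\mathcal D_T=\mathcal D\times[0,T]$. We observe independent points $X_i=(\mathbf p_i,t_i)$, $i=1,\dots,n$, from a law $P$ with density $f_0=e^{g_0}$. We write $P_n$ for the empirical measure and set $\xi=P_n-P$. The estimator $\hat g=\log\hat f$ minimizes over a space $V$ the functional

$$L(g)=-\frac1n\sum_{i=1}^n g(X_i)+\int_{\mathcal D_T}e^g+R(g),\qquad R(g)=\lambda_D\|\mathcal L_Dg\|_2^2+\lambda_T\|g_{tt}\|_2^2, \tag{1}$$

where $0<\lambda_D,\lambda_T\le1$. We consider two settings.

**(C) Continuous setting.** Here $d=2$, and $\mathcal D$ is the closure of a Lipschitz domain in the plane or in a smooth compact surface, possibly the whole surface. The operator $\mathcal L_D$ is the nonnegative Neumann Laplacian, and $\mathcal L_T$ is its analogue on $[0,T]$. We take $V=\{g\in L^2:\mathcal L_Dg,\ \mathcal L_Tg\in L^2\}$ and set $\delta_D=\delta_T=0$. This is the space (4) of Begu et al. (2024) when the boundary is smooth or $\mathcal D$ is a convex planar set. At re-entrant corners it also contains the corner singularities of the Neumann problem.

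**(F) Finite element setting.** Here $d\in\{2,3\}$, $\mathcal D$ is a Lipschitz polygon or polyhedron, and $V=S_D\otimes S_T$. The space $S_D$ consists of continuous linear finite elements, and $S_T$ of cubic splines. The two meshes are quasi-uniform, with sizes $\delta_D,\delta_T\le1$. The discrete Laplacian $\mathcal L_D:S_D\to S_D$ is defined by $\int(\mathcal L_Du)\phi=\int\nabla u\cdot\nabla\phi$ for $\phi\in S_D$. Then $R$ is the discrete penalty of Begu et al. (2024, Section 4.1). The integral in (1) is evaluated exactly.

**Remark 1.** Discretization is indispensable when $d=3$. Let $\chi\ge0$ be a smooth cutoff with small support, equal to one near an interior observation $X_1$, and put $g_\epsilon=\chi\log\log\{1/(|x-X_1|^2+\epsilon)\}$. In four dimensions, $R(g_\epsilon)$ and $\int e^{g_\epsilon}$ stay bounded as $\epsilon\to0$, while $g_\epsilon\geq0$ and $g_\epsilon(X_1)\to\infty$. Hence the continuous functional is unbounded below.

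## 3. Theoretical properties

In this section, we first reduce the estimation error to that of a linear smoother. We then derive the asymptotic results.

**Assumption 1.** The log-density $g_0$ is continuous on $\mathcal D_T$, and $\|g_0\|_\infty\le M$.

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\mathcal D$, $T$, $M$ and the quasi-uniformity of the meshes.

### 3.1. Well-posedness and reduction to a linear smoother

Let $R(\cdot,\cdot)$ be the bilinear form of the penalty. For a function or finite signed measure $\nu$, define $B\nu\in V$ by

$$\int(B\nu)\phi+2R(B\nu,\phi)=\int\phi\,d\nu\qquad\text{for all }\phi\in V. \tag{2}$$

The smoother $B$ depends neither on the data nor on $f_0$. Put

$$W=B\xi+Bg_0-g_0,\qquad D_{sKL}(\hat g,g_0)=\int(\hat f-f_0)(\hat g-g_0).$$

**Theorem 1.** *Let Assumption 1 hold, in setting (C) or (F). For every point pattern whose mean time lies in $(0,T)$, the functional $L$ has a unique minimizer $\hat g$, and*

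$$c\min\{1,\|W\|_\infty\}\le\min\{1,\|\hat g-g_0\|_\infty\}\le C\min\{1,\|W\|_\infty\}. \tag{3}$$

*Moreover, $\|W\|_\infty\le C\exp\|\hat g-g_0\|_\infty$. If $\|\hat g-g_0\|_\infty\le K$, then*

$$c_K\|W\|_2^2\le D_{sKL}(\hat g,g_0)\le C_K\|W\|_2^2,$$

*with constants that depend also on $K$.*

**Proof.** See Appendix B. □

This statement is deterministic, and it holds for all smoothing parameters and meshes at once.

### 3.2. Asymptotic properties of the estimator

Define the bandwidths and the window volume by

$$h_D=\max\{\lambda_D^{1/4},\delta_D\},\qquad h_T=\max\{\lambda_T^{1/4},\delta_T\},\qquad v=h_D^d\,h_T.$$

The stochastic error and the bias are measured by

$$\sigma=\sqrt{\frac{\log(e/v)}{nv}},\qquad\beta=\|Bg_0-g_0\|_\infty,\qquad\beta_2=\|Bg_0-g_0\|_2.$$

Set $\Lambda=1$ if $d=2$, and $\Lambda=\log^2(eh_D/\delta_D)$ if $d=3$. We write $Y_n\asymp_Py_n$ when $Y_n/y_n$ and $y_n/Y_n$ are both bounded in probability.

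**Theorem 2.** *Let Assumption 1 hold, in setting (C) or (F).*

*(a) Let $q\ge\log(e/v)$ and $\varepsilon=\beta+\sqrt{q/(nv)}+\Lambda q/(nv)$. If $\varepsilon\le c$, then $\|\hat g-g_0\|_\infty\le C\varepsilon$ with probability at least $1-e^{-q}$.*

*Now fix $g_0$, and let $n\to\infty$ and $h_D,h_T\to0$.*

*(b) With probability tending to one, $\|\hat g-g_0\|_\infty\ge c\min\{1,\sigma+\beta\}$. If $nv/\log n\to0$, then $\|\hat g-g_0\|_\infty\to\infty$ in probability.*

*(c) If $\Lambda\sigma\to0$, then $\beta+\sigma\to0$ and, with probability tending to one,*

$$c(\sigma+\beta)\le\|\hat g-g_0\|_\infty\le C(\sigma+\beta).$$

*For $d=2$, the estimator is uniformly consistent if and only if $nv/\log n\to\infty$.*

*(d) If $\Lambda\sigma\to0$, and more generally whenever $\|\hat g-g_0\|_\infty=O_P(1)$,*

$$D_{sKL}(\hat g,g_0)\asymp_P\frac1{nv}+\beta_2^2.$$

**Proof.** See Appendix C. □

**Remark 2.** In setting (C), if $g_0\in V$, the spectral theorem and $x^2/(1+x)^2\le x/4$ give $\beta_2^2\le R(g_0)/2$. Hence, as soon as $n\lambda_D^{1/2}\lambda_T^{1/4}/\log n\to\infty$,

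$$D_{sKL}(\hat g,g_0)=O_P\big(n^{-1}\lambda_D^{-1/2}\lambda_T^{-1/4}+\lambda_D+\lambda_T\big).$$

The first term is sharp, so Theorem 2 of Begu et al. (2024) does not hold as stated. Take $f_0$ uniform and $\lambda_D=\lambda_T=n^{-2/3}$. That theorem gives $O(n^{-2/3})$, whereas part (d) gives the exact order $n^{-1/2}$.

Their Assumption 2 holds in this example with probability tending to one. Indeed, $\hat g\to g_0$ uniformly. Their linearized estimator is a constant plus $B_{2f_0}\xi$, in the notation of Appendix A, and the proof of Lemma 3 applies to it unchanged.

The discrepancy arises in their Lemma 4. The number of space–time eigenvalues below $x$ has order $x^{1/2}x^{1/4}$, so the $k$th eigenvalue has order $k^{4/3}$ rather than $k^2$.

### 3.3. Minimax rates

For $0<\alpha\le1$, let $C^\alpha$ be the usual Hölder space. For $1<\alpha\le2$, let it consist of the functions with $(\alpha-1)$-Hölder gradient and zero normal derivative almost everywhere on the boundary.

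Given $\alpha_D,\alpha_T\in(0,2]$, let $\mathcal H$ be the set of log-densities $g$ with $\|g(\cdot,t)\|_{C^{\alpha_D}}\le M$ and $\|g(\mathbf p,\cdot)\|_{C^{\alpha_T}}\le M$ for all $t$ and $\mathbf p$. Put

$$\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{1/(2+d/\alpha_D+1/\alpha_T)}.$$

**Assumption 2.** In setting (F), $\delta_D\le\varepsilon_n^{1/\alpha_D}$ and $\delta_T\le\varepsilon_n^{1/\alpha_T}$. If $d=3$, also $\log(1/\delta_D)=O(\log n)$.

From now on, constants may also depend on $\alpha_D$, $\alpha_T$ and the implied constants in the hypotheses.

**Theorem 3.** *Under Assumption 2, let $\lambda_D\asymp\varepsilon_n^{4/\alpha_D}$ and $\lambda_T\asymp\varepsilon_n^{4/\alpha_T}$. For all large $n$,*

$$\sup_{g_0\in\mathcal H}\Pr\big(\|\hat g-g_0\|_\infty>C\varepsilon_n\big)\le n^{-2}.$$

*Conversely, if $M>\big|\log|\mathcal D_T|\big|$, every sequence of estimators $\tilde g$ satisfies*

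$$\liminf_{n\to\infty}\ \sup_{g_0\in\mathcal H}\Pr\big(\|\tilde g-g_0\|_\infty>c\,\varepsilon_n\big)\ge\tfrac12.$$

**Proof.** See Appendix D. □

For $\alpha_D=\alpha_T=2$, the rate is $(\log n/n)^{2/7}$ when $d=2$ and $(\log n/n)^{1/4}$ when $d=3$. The mesh only has to resolve the bandwidth, and needs no refinement at re-entrant corners.

## 4. Selection of the smoothing parameters

We now remove the need to know $\alpha_D$ and $\alpha_T$, with a rule in the spirit of Goldenshluger and Lepski (2011). Keep the meshes fixed, and index all quantities by $\lambda=(\lambda_D,\lambda_T)$.

Let $\mathcal G$ be the set of pairs of powers of two in $[n^{-4},1]^2$ such that $nv_\lambda\ge\log n$. Let $\mathcal A_\lambda$ be the self-adjoint operator with quadratic form $2R$ on $V$, and $\Pi$ the $L^2$ projection onto the closure of $V$. Put

$$\Psi^\lambda=e^{-\mathcal A_\lambda}\Pi,\qquad\tau_\lambda=\kappa\sqrt{\log n/(nv_\lambda)}.$$

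Choose $\hat\lambda\in\mathcal G$ to minimize

$$\mathcal C(\lambda)=\tau_\lambda+\|\hat f_\lambda-\Psi^\lambda\hat f_\lambda\|_\infty+\max_{\nu\in\mathcal G}\big(\|\Psi^\nu(P_n-\hat f_\lambda)\|_\infty-\tau_\nu\big)_+.$$

**Theorem 4.** *There is $\kappa_0$, depending only on $\mathcal D$, $T$, $M$ and the quasi-uniformity constants, with the following property. For fixed $\kappa\ge\kappa_0$, all $\alpha_D,\alpha_T\in(0,2]$ for which Assumption 2 holds, and all large $n$,*

$$\sup_{g_0\in\mathcal H}\Pr\big(\|\hat g_{\hat\lambda}-g_0\|_\infty>C_\kappa\,\varepsilon_n\big)\le n^{-1}.$$

**Proof.** See Appendix D. □

Meshes with $n^{-1}\le\delta_D\le n^{-1/d}$ and $\delta_T\le n^{-1}$ satisfy Assumption 2 for all exponents at once.

## 5. Discussion and future research directions

Our results control STDE-PDE at every location and time, up to the boundary. Since Theorem 1 does not use independence, it also reduces the study of clustered patterns to that of the linear statistic $B\xi$.

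Some cases remain open. We do not treat vanishing densities, graded or curved meshes, or quadrature error. For $d=2$, we do not decide whether $\hat g$ is bounded when $nv\asymp\log n$, and we give no Kullback–Leibler bound when it is unbounded. For $d=3$, our necessary and sufficient conditions differ by the factor $\Lambda$. Finally, the rule of Section 4 requires a bound on $\|g_0\|_\infty$, and we make no claim about cross-validation.

## Appendix A. Kernel estimates

We first treat space and time separately. Let $\mathcal X$ be $\mathcal D$ or $[0,T]$, with dimension $k$, intrinsic distance $\rho$ and mesh size $\delta$. Balls of radius $r\le1$ have measure of order $r^k$. In (C), put $(S,m)=(H^1(\mathcal X),1)$. In (F), put $(S,m)=(S_D,1)$ or $(S_T,2)$.

Let $\Pi$ be the $L^2$ projection onto the closure of $S$. Let $\mathcal L$ be the self-adjoint operator on this closure with form $a(u,\phi)=\int D^mu\cdot D^m\bar\phi$ on $S$. Define

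$$\Phi_s=\exp(-s\mathcal L^{2/m})\Pi,\qquad r(s)=\min\{1,\max(s^{1/4},\delta)\}.$$

Besides standard inverse and Sobolev inequalities, we use two published facts. First, the Neumann heat kernel of $\mathcal X$ is continuous up to the boundary and satisfies

$$0\le p_t(x,y)\le C\min(t,1)^{-k/2}e^{-c\rho(x,y)^2/t} \tag{A.1}$$

(Gyrya and Saloff-Coste, 2011, Chapter 3). Second, in (F) there is a linear projection $Q$ onto $S$, bounded in supremum norm on continuous functions, such that

$$\|D^j(u-Qu)\|_{L^2(\tau)}\le C\delta^{l-j}\|D^lu\|_{L^2(\tilde\tau)},\qquad0\le j\le m\le l\le2. \tag{A.2}$$

Here $\tau$ is a cell, and $\tilde\tau$ is a patch of boundedly many cells around it (Scott and Zhang, 1990; Schumaker, 2007, Chapter 6). In (C), let $Q$ be the identity.

**Lemma 1.** *Let $s>0$ and $r=r(s)$. The operator $\Phi_s$ has a continuous symmetric kernel, with*

$$|\Phi_s(x,y)|\le Cr^{-k}e^{-c\rho(x,y)/r}.$$

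*If $m=1$ and $s\le1$, the kernel $H_x(y)$ of $\mathcal L\Phi_s$ satisfies*

$$|H_x(y)|\le Cr^{-k-2}e^{-c\rho(x,y)/r},\qquad\|e^{c\rho(x,\cdot)/r}\nabla H_x\|_2\le Cr^{-k/2-3}.$$

**Proof.** *Step 1: weighted resolvent bounds.* Fix $x$ and any $r\in(0,1]$ with $r\ge\delta$. For a small $\eta>0$, put

$$\omega=\exp\{\pm\eta(1+\rho(x,\cdot)^2/r^2)^{1/2}\},\qquad\|u\|_\omega^2=\sum_{j=0}^mr^{2j}\|\omega D^ju\|_2^2.$$

We have $r^j|D^j(\omega^2)|\le C\eta\omega^2$ for $1\le j\le m$. Also $\|u\|_\omega^2\asymp\|\omega u\|_2^2+r^{2m}\|\omega D^mu\|_2^2$; for $m=2$, this follows by interpolation on intervals of length of order $r$.

For $u\in S$, let $e=(Q-I)(\omega^2u)$. In (F), choose a point $x_\tau$ in each cell. Since $Qu=u$, we have $e=(Q-I)\{(\omega^2-\omega^2(x_\tau))u\}$. Applying (A.2) with $l=m$ on each cell gives

$$r^m\|\omega^{-1}D^me\|_2\le C\eta\|u\|_\omega,\qquad\|\omega^{-1}e\|_2\le C\eta\|\omega u\|_2,$$

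where the second bound also uses the inverse inequality. In (C), $e=0$. Thus, for complex $\zeta$ and $\phi=Q(\omega^2u)$,

$$r^{2m}a(u,\phi)-\zeta\langle u,\phi\rangle=r^{2m}\|\omega D^mu\|_2^2-\zeta\|\omega u\|_2^2+O(\eta)\big(\|u\|_\omega^2+|\zeta|\,\|\omega u\|_2^2\big). \tag{A.3}$$

Let $y=r^{2m}\|\omega D^mu\|_2^2/\|\omega u\|_2^2$, and let $\Gamma$ be the boundary of the sector $|\arg(\zeta+1)|\le\pi/8$. If $r=\delta$, the inverse inequality bounds both $y$ and the spectrum of $r^{2m}\mathcal L$ by a constant $C_0$. In that case we truncate the sector at $\operatorname{Re}\zeta=C_0+1$.

In both cases, $|y-\zeta|\ge c(1+y+|\zeta|)$ on $\Gamma$. For small $\eta$, (A.3) therefore yields

$$\|(r^{2m}\mathcal L-\zeta)^{-1}\Pi F\|_\omega\le C\|\omega F\|_2,\qquad\zeta\in\Gamma. \tag{A.4}$$

This applies in particular to $J_r=(1+r^{2m}\mathcal L)^{-1}\Pi$.

*Step 2: point evaluation.* Write $J_rF(x)=\langle F,b_x^r\rangle$. We claim that, for small $\eta$,

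$$\Xi(r):=r^{k/2}\|e^{\eta\rho(x,\cdot)/r}b_x^r\|_2\le C. \tag{A.5}$$

For $S=H^1(\mathcal X)$, we have $b_x^r=\int_0^\infty e^{-t}p_{tr^2}(x,\cdot)\,dt$. By (A.1),

$$\Xi(r)\le C\int_0^\infty e^{-t+C\eta^2t}\min(t,1)^{-k/4}dt,$$

which is finite for $k\le3$. For splines, (A.5) follows by duality from (A.4) and the Sobolev inequality $|u(x)|\le Cr^{-1/2}\|u\|_\omega$, with the decaying weight.

For finite elements, we first prove the unweighted bound $\|J_rF\|_\infty\le Cr^{-d/2}\|F\|_2$. Let $\|F\|_2=1$ and $z=(1+r^2\mathcal L_0)^{-1}F$, where $\mathcal L_0$ is the continuous Neumann Laplacian. Then $\|\nabla z\|_2\le r^{-1}$ and $\|\mathcal L_0z\|_2\le r^{-2}$. By the case already treated, $\|z\|_\infty\le Cr^{-d/2}$.

We approximate $z$ by the method of Savaré (1998). The uniform cone property and a partition of unity give a smooth vector field $Y$ such that $\Theta_y(\mathbf p)=\mathbf p+t(Y(\mathbf p)+y)$ maps $\mathcal D$ into itself for all $|y|\le1$ and $0<t\le t_0$, with $t_0$ small. Put $z^y=z\circ\Theta_y$. A change of variables gives $\|\nabla z^y\|_2^2\le(1+Ct)\|\nabla z\|_2^2$ and $\|z^y-z\|_2\le Ct\|\nabla z\|_2$. Hence

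$$\|\nabla(z^y-z)\|_2^2=\|\nabla z^y\|_2^2-\|\nabla z\|_2^2-2\langle\mathcal L_0z,z^y-z\rangle\le Ctr^{-3}.$$

Let $z_t=\int z^y\chi(y)\,dy$, where $\chi$ is a smooth probability density supported in the unit ball. Then

$$\nabla z_t=(I+tDY)^\top\int(\nabla z)\circ\Theta_y\,\chi(y)\,dy.$$

The derivative of the last integral is

$$-t^{-1}\Big(\int\{(\nabla z)\circ\Theta_y-\nabla z\}\otimes\nabla\chi(y)\,dy\Big)(I+tDY).$$

Consequently, $\|\nabla(z-z_t)\|_2+t\|D^2z_t\|_2\le Ct^{1/2}r^{-3/2}$. Taking $t=t_0\delta$ and using (A.2), we obtain

$$\|z-Qz\|_2+r\|\nabla(z-Qz)\|_2\le C(\delta/r)^{1/2}.$$

Now $J_rF$ is the orthogonal projection of $z$ onto $S_D$ for the squared norm $\|\cdot\|_2^2+r^2\|\nabla\cdot\|_2^2$. So $e=J_rF-Qz$ satisfies the same bound. The inverse and Sobolev inequalities give

$$\|e\|_\infty\le C\delta^{-1/2}\|e\|_{2d}\le C\delta^{-1/2}r^{(1-d)/2}\big(\|e\|_2+r\|\nabla e\|_2\big)\le Cr^{-d/2}.$$

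Since $\|Qz\|_\infty\le C\|z\|_\infty$, the unweighted bound follows. Equivalently, $\|b_x^r\|_2\le Cr^{-d/2}$.

It remains to insert the weight. For $\delta\le r<2\delta$, (A.5) follows from (A.4) and the inverse inequality on a cell containing $x$. For $r\ge2\delta$, the resolvent identity gives $b_x^r=\frac14b_x^{r/2}+\frac34J_rb_x^{r/2}$. By (A.4) and the Cauchy–Schwarz inequality,

$$\Xi(r)\le Cr^{d/2}\|b_x^{r/2}\|_2^{1/2}\,\|e^{2\eta\rho(x,\cdot)/r}b_x^{r/2}\|_2^{1/2}\le C\,\Xi(r/2)^{1/2}.$$

Iterating down to $[\delta,2\delta)$ proves (A.5).

*Step 3: the semigroup.* Let $s\le1$ and $r=r(s)$. For $j=0,1$, put

$$E_j(\zeta)=(1+\zeta)^2\zeta^j\exp(-sr^{-4}\zeta^{2/m}).$$

We have $sr^{-4}\le1$, with equality unless $r=\delta$, in which case $\Gamma$ is bounded. Thus $\int_\Gamma|E_j|\,|d\zeta|\le C$. By Cauchy's formula and (A.4), the operator $\mathsf E_j=E_j(r^{2m}\mathcal L)\Pi$ is uniformly bounded for the norm $\|\omega\cdot\|_2$.

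The operator $(r^{2m}\mathcal L)^j\Phi_s=J_r\mathsf E_jJ_r$ has kernel

$$(J_r\mathsf E_jb_x^r)(y)=\langle\mathsf E_jb_x^r,b_y^r\rangle.$$

The pointwise bounds follow from (A.5) and the triangle inequality for $\rho$. The gradient bound follows from (A.4). The kernel is continuous because $x\mapsto b_x^r$ is continuous in $L^2$.

For $s>1$, the factorization $\Phi_s=\Phi_{1/2}\Phi_{s-1}\Phi_{1/2}$ bounds the kernel by a constant. This suffices because $r=1$. □

We now pass to $\mathcal D_T$. Let $\mathcal A$ and $\Pi$ be as in Section 4. Then

$$\Psi_s:=e^{-s\mathcal A}\Pi=\Phi^D_{2\lambda_Ds}\otimes\Phi^T_{2\lambda_Ts}.$$

Let $r_D,r_T$ be the radii of the two factors, and $v_s=r_D^dr_T$. Each radius lies between $\min(s,1)^{1/4}h$ and $2(1+s)^{1/4}h$, where $h$ is the corresponding bandwidth. In particular,

$$v_s\ge\min(s,1)^{(d+1)/4}\,v.$$

Put $\varrho(x,x')=\rho(\mathbf p,\mathbf p')/h_D+|t-t'|/h_T$. For $N\in\{0,3\}$, Lemma 1 gives

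$$\|(1+\varrho(x,\cdot))^N\Psi_s(x,\cdot)\|_p\le C(1+s)^{N/4}v_s^{1/p-1},\qquad1\le p\le\infty. \tag{A.6}$$

For fixed $\mu>0$, let $B_\mu=(\mu+\mathcal A)^{-1}\Pi=\int_0^\infty e^{-\mu s}\Psi_s\,ds$. Integrating (A.6), we obtain

$$\|(1+\varrho(x,\cdot))^3B_\mu(x,\cdot)\|_1\le C_\mu,\qquad\|(1+\varrho(x,\cdot))^3B_\mu(x,\cdot)\|_2\le C_\mu v^{-1/2}. \tag{A.7}$$

In (C), we also have $(1+\mathcal A)^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s}\Psi_s\,ds$. Since $\int_0^\infty s^{-1/2}e^{-s}v_s^{-1/2}ds<\infty$, the space $V$ embeds continuously in $C(\mathcal D_T)$. In (F), this is immediate.

Hence (2) is well posed, and its solution is obtained by integrating the kernel of $B=B_1$ against $\nu$. The operator $B$ preserves constants, and it is uniformly bounded on every $L^p$.

## Appendix B. Proof of Theorem 1

**Lemma 2.** *The operator $u\mapsto u+B\{(f_0-1)u\}$ is invertible on $C(\mathcal D_T)$, and its inverse $\mathcal K$ has norm at most $C$.*

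**Proof.** The equation $u+B\{(f_0-1)u\}=F$ holds if and only if $U=u-F$ belongs to $V$ and satisfies

$$\int f_0U\phi+2R(U,\phi)=\int F_1\phi\quad\text{for all }\phi\in V,\qquad F_1=(1-f_0)F.$$

This problem has a unique solution by the Lax–Milgram lemma. With $\mu=e^M$, the solution satisfies

$$U=B_\mu\{F_1+(\mu-f_0)U\},\qquad0\le\mu-f_0\le\mu-e^{-M}. \tag{B.1}$$

Fix $x$ and let $\omega=(1+\eta\varrho(x,\cdot))^{-3}$. Then $|\omega(y)/\omega(y')-1|\le C\eta(1+\varrho(y,y'))^3$. By (A.7) and Schur's test, $\omega B_\mu\omega^{-1}$ has norm at most $\mu^{-1}+C\eta$ on $L^2$.

Choose $\eta$ so that $(\mu^{-1}+C\eta)(\mu-e^{-M})<1$. Because $d+1<6$, we have $\|\omega\|_2^2\le Cv$. So (B.1) gives

$$\|\omega U\|_2\le C\|\omega F_1\|_2\le Cv^{1/2}\|F\|_\infty.$$

Evaluating (B.1) at $x$ and using the second bound in (A.7), we get $|U(x)|\le C\|F\|_\infty$. □

*Existence.* The operator $\mathcal A$ has discrete spectrum. Its null space consists of the functions $a+bt$, with $b=0$ in (C). Write $g=a+bt+g^\perp$, with $g^\perp$ orthogonal to this null space. Then $\|g^\perp\|_\infty\le\Delta:=C'R(g)^{1/2}$, where $C'$ may depend on the smoothing parameters and meshes. With $a'=a-\Delta$ and mean time $\bar t$,

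$$L(g)\ge R(g)-2\Delta+\Big\{\int e^{a'+bt}-a'-b\bar t\Big\}.$$

The term in braces is coercive in $(a',b)$, since $0<\bar t<T$. Thus $L$ is continuous, strictly convex and coercive, and it has a unique minimizer.

*The comparison (3).* The minimizer is characterized by $\int e^{\hat g}\phi+2R(\hat g,\phi)=\int\phi\,dP_n$ for all $\phi\in V$. Equivalently, $\hat g=B(P_n-e^{\hat g}+\hat g)$. For $u=\hat g-g_0$, this reads

$$u=W-B\{f_0(e^u-1)-u\}. \tag{B.2}$$

It follows that $\|W\|_\infty\le Ce^{\|u\|_\infty}$. It also follows that $\|W\|_p\le C_K\|u\|_p$ for $p=2,\infty$ whenever $\|u\|_\infty\le K$. Taking $K=1$ proves the left inequality in (3).

By Lemma 2, equation (B.2) is equivalent to

$$u=\mathcal KW-\mathcal KB\{f_0(e^u-1-u)\}.$$

On a supremum-norm ball of radius $\epsilon\le1$, the last term is bounded by $C\epsilon^2$ and has Lipschitz constant $C\epsilon$. If $\|W\|_\infty\le c$, the right side is therefore a contraction of the ball of radius $2\|\mathcal KW\|_\infty$ in $C(\mathcal D_T)$. Its fixed point solves (B.2), so it equals $\hat g-g_0$. Thus $\|u\|_\infty\le C\|W\|_\infty$. If $\|W\|_\infty>c$, the right inequality in (3) is trivial.

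*The Kullback–Leibler distance.* Suppose $\|u\|_\infty\le K$. Then $D_{sKL}=\int f_0(e^u-1)u$ is equivalent to $\|u\|_2^2$, so the lower bound follows from $\|W\|_2\le C_K\|u\|_2$.

For the upper bound, (B.2) shows that $u-W\in V$. Testing (2) with this function gives

$$0\le2R(u-W)=\int\{W-f_0(e^u-1)\}(u-W).$$

Hence $D_{sKL}\le\int W\{u+f_0(e^u-1)\}\le C_K\|W\|_2\|u\|_2$. This implies $D_{sKL}\le C_K\|W\|_2^2$. □

## Appendix C. Proof of Theorem 2

We need an upper bound for $Z=B\xi$, and a family of alternatives that cannot be distinguished from $f_0$.

**Lemma 3.** *Let $q\ge\log(e/v)$. Each of the following bounds holds with probability at least $1-e^{-q}$:*

$$\|\Psi_1\xi\|_\infty\le C\Big(\sqrt{\frac q{nv}}+\frac q{nv}\Big),\qquad\|Z\|_\infty\le C\Big(\sqrt{\frac q{nv}}+\frac{\Lambda q}{nv}\Big).$$

**Proof.** Put $q_s=q+\log_+(1/s)$, so that $v_s^{-1/q_s}\le e$. Since $\Psi_s=\Psi_{s/2}\Psi_{s/2}$, Hölder's inequality and (A.6) give

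$$\|\Psi_s\xi\|_\infty\le C\|\Psi_{s/2}\xi\|_{q_s}.$$

For each $x$, $\Psi_{s/2}\xi(x)$ is a mean of $n$ independent centered variables. Their absolute values and variances are at most $C/v_s$. Bernstein's moment inequality and Fubini's theorem yield

$$\big(\mathbb E\|\Psi_s\xi\|_\infty^q\big)^{1/q}\le\big(\mathbb E\|\Psi_s\xi\|_\infty^{q_s}\big)^{1/q_s}\le C\Big(\sqrt{\frac{q_s}{nv_s}}+\frac{q_s}{nv_s}\Big).$$

Now integrate against $e^{-s}ds$ and use Minkowski's inequality. The first term contributes at most $C\sqrt{q/(nv)}$. For $d=2$, the second contributes at most $Cq/(nv)$, because $s^{-3/4}\log(e/s)$ is integrable at zero.

For $d=3$ and $s\le1$, we use $r_D\ge\delta_D$. This gives $v_s\ge v\,s^{1/4}\max(s,s_0)^{3/4}$, where $s_0=(\delta_D/h_D)^4$. Moreover,

$$\int_0^1\log(e/s)\,s^{-1/4}\max(s,s_0)^{-3/4}ds\le C\Lambda.$$

Markov's inequality proves both claims. □

The next construction is the mixture argument of Khasminskii (1978). Let $a_D,a_T\to0$ and $w=a_D^da_T$. Inside $\mathcal D_T$, place $N\ge c/w$ copies $\psi_j$ of a fixed smooth bump, with disjoint supports, rescaled by $a_D$ in space and $a_T$ in time. On a surface, we do this within one chart. We arrange that

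$$0\le\psi_j\le\max\psi_j=1,\qquad\int\psi_j^2\ge cw,\qquad m_j:=\int\psi_j\le Cw.$$

For $\theta>0$, set $f_j=(1-\theta m_j)f_0+\theta\psi_j$.

**Lemma 4.** *Suppose $\theta w\to0$ and $n\theta^2w\le\gamma^2\log(1/w)$, with $\gamma$ a sufficiently small constant. Then the total variation distance between $f_0^{\otimes n}$ and $N^{-1}\sum_jf_j^{\otimes n}$ tends to zero.*

**Proof.** The $f_j$ are densities for large $n$, and

$$\int\frac{f_if_j}{f_0}=1+\theta^2\Big(\int\frac{\psi_i\psi_j}{f_0}-m_im_j\Big).$$

This lies in $[0,1]$ for $i\ne j$, and is at most $1+C\theta^2w$ for $i=j$. The $\chi^2$ divergence of the mixture from $f_0^{\otimes n}$ is therefore at most $N^{-1}e^{Cn\theta^2w}\le Cw^{1-C\gamma^2}$, which tends to zero. □

*Part (a).* Combine (3), Lemma 3 and $\|W\|_\infty\le\|Z\|_\infty+\beta$.

*Part (b).* For a large constant $K$, put $w=\max\{K^{d+1}v,1/n\}$. Take $a_D=\max\{Kh_D,a\}$ and $a_T=\max\{Kh_T,a\}$, with $a\ge0$ chosen so that $a_D^da_T=w$. Both scales tend to zero.

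Each $\psi_j$ is $(C/K)$-Lipschitz for $\varrho$. Since $B1=1$, (A.7) gives $\|B\psi_j-\psi_j\|_\infty\le C/K$. We can thus fix $K$ so that $\int\psi_jB\psi_j\ge cw$. Set

$$\theta=\gamma\sqrt{\log(1/w)/(nw)}\ \ge\ c\min\{\sigma,\sqrt{\log n}\}.$$

Keep $P$ fixed in the definition of $Z$, and consider the statistic

$$Y_j=\int\psi_jZ=\int B\psi_j\,d(P_n-P).$$

It satisfies $|Y_j|\le Cw\|Z\|_\infty$. When the sample comes from $f_j$, its mean is

$$\theta\Big(\int\psi_jB\psi_j-m_j\int f_0B\psi_j\Big)\ge c\,\theta w,$$

and its variance is at most $C(1+\theta)w/n$. The ratio of the variance to the squared mean tends to zero, because $nw\ge1$ and $\log(1/w)\to\infty$.

By Chebyshev's inequality, the event $\|Z\|_\infty<c\theta$ has vanishing probability under $f_j$, uniformly in $j$. By Lemma 4, the same holds under $f_0$. Hence, with probability tending to one,

$$\|W\|_\infty\ge c\min\{\sigma,\sqrt{\log n}\}-\beta. \tag{C.1}$$

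Let $x^*$ maximize $|Bg_0-g_0|$. By (A.7), $\mathbb EZ(x^*)^2\le C/(nv)=o(\sigma^2)$. Therefore $\|W\|_\infty\ge\beta-o_P(\sigma)$.

When $\sigma\le\sqrt{\log n}$, adding twice this inequality to (C.1) gives $\|W\|_\infty\ge c(\sigma+\beta)$ with probability tending to one. When $\sigma>\sqrt{\log n}$, the right side of (C.1) diverges, because $\beta\le C$. In both cases, (3) gives the lower bound.

If $nv/\log n\to0$, then $\sigma\to\infty$, and so $\|W\|_\infty\to\infty$ in probability. The bound $\|W\|_\infty\le C\exp\|\hat g-g_0\|_\infty$ completes the proof of (b).

*Part (c).* The uniform continuity of $g_0$, the identity $B1=1$ and (A.7) imply $\beta\to0$. Apply (a) with $q=\log(e/v)$, together with (b). For the last assertion, note that $\sigma\to0$ if and only if $nv/\log n\to\infty$.

*Part (d).* By Theorem 1, it suffices to show that $\|W\|_2^2\asymp_P(nv)^{-1}+\beta_2^2$.

By (A.7), a set $\{\varrho(x,\cdot)\le C\}$, of volume at most $Cv$, carries at least half of the unit integral of $B(x,\cdot)$. Together with the upper bound in (A.7), this gives $\|B(x,\cdot)\|_2^2\asymp1/v$. Thus

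$$\mathbb E\|Z\|_2^2=\frac1n\Big(\int\|B(x,\cdot)\|_2^2f_0(x)\,dx-\|Bf_0\|_2^2\Big)\asymp\frac1{nv}.$$

Write $\|Z\|_2^2=n^{-2}\sum_{i,j}H(X_i,X_j)$, where $H$ is the kernel of $B^2$, centered in each argument. We have $|H|\le C/v$ and $\mathbb EH(X_1,X_2)^2\le C/v$. The off-diagonal terms are degenerate, so

$$\operatorname{Var}\|Z\|_2^2\le C(n^{-3}v^{-2}+n^{-2}v^{-1})=o\{(nv)^{-2}\}.$$

Finally, $\langle Z,Bg_0-g_0\rangle$ is centered, with variance at most $C\beta_2^2/n$. Since $v\to0$, it is $o_P\{(nv)^{-1}+\beta_2^2\}$. Expanding $\|W\|_2^2$ proves the claim. □

## Appendix D. Proof of Theorems 3 and 4

**Lemma 5.** *If the spatial and temporal sections of $g$ have bounded norms in $C^{\alpha_D}$ and $C^{\alpha_T}$, then*

$$\|g-\Psi_sg\|_\infty\le C(1+s)^{1/2}(h_D^{\alpha_D}+h_T^{\alpha_T}),$$

*where $C$ also depends on these bounds.*

**Proof.** We have $I-\Phi^D\Phi^T=(I-\Phi^D)+\Phi^D(I-\Phi^T)$, and $\Phi^D$ is uniformly bounded in supremum norm. It therefore suffices to show, on each factor, that $\|u-\Phi_su\|_\infty\le Cr(s)^\alpha$ when $\|u\|_{C^\alpha}\le1$. We may assume $s\le1$.

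For $\alpha\le1$, this follows from Lemma 1, since $\Phi_s$ preserves constants. For splines, $\Phi_s$ also preserves affine functions, and Taylor's formula covers $\alpha\le2$.

Now let $m=1$ and $\alpha>1$. Let $\tilde u=u$ in (C), and let $\tilde u$ be the nodal interpolant in (F). Then

$$\|u-\tilde u\|_\infty\le C\delta^\alpha,\qquad\|\nabla(u-\tilde u)\|_\infty\le C\delta^{\alpha-1}.$$

Denoting by $H_x^y$ the kernel of $\mathcal L\Phi_y$, we have

$$(\tilde u-\Phi_s\tilde u)(x)=\int_0^sa(H_x^y,\tilde u)\,dy.$$

Choose a smooth vector field $Y$ with $Y(x)=\nabla u(x)$ and $\|Y\|_{C^1}\le C$. Then $|\nabla u-Y|\le C\rho(x,\cdot)^{\alpha-1}$. Integrate by parts, and use $\nabla u\cdot\mathbf n=0$ on the boundary, to obtain

$$a(H_x^y,\tilde u)=\int\nabla H_x^y\cdot(\nabla\tilde u-Y)-\int H_x^y\operatorname{div}Y+\int_{\partial\mathcal X}H_x^y\,(Y-\nabla u)\cdot\mathbf n.$$

A ball of radius $r$ meets the boundary in a set of surface measure at most $Cr^{k-1}$. By Lemma 1, each of the three terms is therefore at most $Cr(y)^{\alpha-4}\le Cy^{\alpha/4-1}$. Integrating in $y$ gives $\|u-\Phi_su\|_\infty\le C(s^{\alpha/4}+\delta^\alpha)$. □

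*Proof of Theorem 3.* We have $h_D\asymp\varepsilon_n^{1/\alpha_D}$, $h_T\asymp\varepsilon_n^{1/\alpha_T}$ and $nv\asymp\varepsilon_n^{-2}\log n$. Integrating Lemma 5 against $e^{-s}ds$ gives $\beta\le C\varepsilon_n$. Since $\Lambda\le C\log^2n$, the upper bound follows from Theorem 2(a) with $q=2\log n$.

For the lower bound, take $f_0$ uniform, $a_D=\varepsilon_n^{1/\alpha_D}$, $a_T=\varepsilon_n^{1/\alpha_T}$ and $\theta=c_1\varepsilon_n$. For small $c_1$, every $g_j=\log f_j$ belongs to $\mathcal H$. Lemma 4 applies, because $n\theta^2w=c_1^2\log n$ and $\log(1/w)\asymp\log n$. Moreover, $\|g_j-g_0\|_\infty>2c\varepsilon_n$ for some $c>0$.

On the event $E=\{\|\tilde g-g_0\|_\infty\le c\varepsilon_n\}$, the estimator is farther than $c\varepsilon_n$ from every $g_j$. By Lemma 4, the probability of $E^c$ under $f_0$ and the average probability of $E$ under the $f_j$ sum to $1-o(1)$. □

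*Proof of Theorem 4.* The grid has $O(\log^2n)$ elements. By Lemma 3 with $q=2\log n$, for $\kappa\ge\kappa_0$ the event

$$\|\Psi^\nu\xi\|_\infty\le\tau_\nu\qquad\text{for all }\nu\in\mathcal G$$

has probability at least $1-O(n^{-2}\log^2n)$.

Let $\mu\in\mathcal G$ be of the order prescribed in Theorem 3, so that $\tau_\mu\le C\varepsilon_n$. Intersect the event above with $\{\|\hat f_\mu-f_0\|_\infty\le C\varepsilon_n\}$, which has probability at least $1-n^{-2}$.

Exponentiation preserves the spaces $C^\alpha$, so Lemma 5 gives $\|f_0-\Psi^\mu f_0\|_\infty\le C\varepsilon_n$. The operators $\Psi^\nu$ are uniformly bounded in supremum norm. It follows that

$$\mathcal C(\hat\lambda)\le\mathcal C(\mu)\le C\varepsilon_n.$$

Put $e=\hat f_{\hat\lambda}-f_0$. For every $\nu\in\mathcal G$, we have $\|\Psi^\nu e\|_\infty\le\mathcal C(\hat\lambda)+2\tau_\nu$. Also $\tau_{\hat\lambda}\le\mathcal C(\hat\lambda)$. Since the operators $\Psi^\nu$ commute,

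$$e=\Psi^{\hat\lambda}e+(I-\Psi^{\hat\lambda})\Psi^\mu e+(I-\Psi^\mu)(I-\Psi^{\hat\lambda})\hat f_{\hat\lambda}-(I-\Psi^{\hat\lambda})(I-\Psi^\mu)f_0.$$

Each of the four terms has supremum norm at most $C\varepsilon_n$. Because $f_0\ge e^{-M}$, the same bound holds for $\hat g_{\hat\lambda}-g_0$ when $n$ is large. □
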